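\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hh}{\widehat{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Poisson}{Poisson}

\title{A Short Convergence Proof for Distributed\\ Second Order Optimization with Surrogate Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging sketched Newton steps keeps improving with the number of workers only if the steps are unbiased. Derezi\'nski, Bartan, Pilanci and Mahoney achieved this with surrogate sketches. They showed that $q$ workers with sketches of size $\tilde O(\alpha d)$, where $\alpha\ge d$, solve regularized least squares at the rate $1/(\alpha q)$. Their proof relies on samplers for determinantal point processes, a matrix Chernoff bound for Strongly Rayleigh measures, and a matrix Rosenthal inequality. We give a short proof that needs none of these results. One identity yields an exact sampler for the sketch and also bounds its law by five times a product of Poisson laws. The ordinary matrix Bernstein inequality then suffices. By keeping the rows of a pilot sample in every sketch, we also remove the condition number from the running time and repair a step of the original proof that fails for very small regularizers.
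\end{abstract}

\section{Introduction}

We study Newton's method when the Hessian is too expensive to form and is instead estimated in parallel. Each of $q$ workers builds a small sketch of the data and computes a Newton direction from it, and the directions are averaged. Averaging reduces the variance but leaves the bias untouched. Since inverting an unbiased Hessian estimate produces a biased estimate of the inverse, the benefit of additional workers eventually runs out.

Derezi\'nski, Bartan, Pilanci and Mahoney \cite{DBPM} removed this obstacle with \emph{surrogate sketches}, whose law is reweighted by a determinant. The reweighting makes the rows of the sketch dependent, and most of their proof is spent on sampling and concentration under this dependence. In this paper we show that, in the regime of their main theorem, both problems are settled by one change of measure.

\subsection{Debiasing via Surrogate Sketches}\label{s:intro-debias}

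Let $A$ be an $n\times d$ matrix with rows $a_i^\top$, let $b\in\mathbb R^n$ and let $\lambda>0$. The loss $\frac12\|Ax-b\|^2+\frac\lambda2\|x\|^2$ has Hessian, minimizer and gradient
\[
H=A^\top A+\lambda I,\qquad x^*=H^{-1}A^\top b,\qquad g(x)=H(x-x^*).
\]
The ridge leverage scores are $\ell_i=a_i^\top H^{-1}a_i$, and their sum $d_\lambda\le d$ is the effective dimension.

Let $X$ consist of $\Poisson(\gamma)$ many i.i.d.\ rows in $\mathbb R^n$ with identity second moment. Reweight the law of $X$ in proportion to $\det(A^\top X^\top XA+\lambda\gamma I)$, and let $m$ be the expected number of rows under the new law. Then $S=X/\sqrt m$ is the surrogate sketch of size $m$.

\begin{theorem}[{\cite[Theorem 1]{DBPM}}]\label{t:unbiased}
We have $m=\gamma+d_\lambda$. For $\lambda'=\lambda(1-d_\lambda/m)$, the minimizer $\hat x$ of $\frac12\|SAx-Sb\|^2+\frac{\lambda'}2\|x\|^2$ satisfies $\E[\hat x]=x^*$.
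\end{theorem}

The convergence proof uses only an easier fact about row sampling, Lemma~\ref{l:unbiased}. For completeness, Appendix~\ref{a:expect} also proves Theorem~\ref{t:unbiased} directly.

\subsection{Convergence Guarantees for the Distributed Newton Method}

Our goal is the main result of \cite{DBPM}, which is Theorem 2 there. The version below is slightly stronger, because the original allows a $\polylog(\kappa)$ factor in the running time.

\begin{theorem}\label{t:main}
Fix $\alpha\ge d$ and $\delta\in(0,1)$, and write $\kappa$ for the condition number of $H$. In time
\[
O\big(\nnz(A)\log n+\alpha d^3\polylog(n,1/\delta)\big)
\]
one can draw a sketch $\Hh=\lambda I+\sum_iw_ia_ia_i^\top$, with weights $w_i\ge0$ of which $O(\alpha d\polylog(n,1/\delta))$ are nonzero, that has the following property. For any $q\ge1$, with probability at least $1-\delta$ over i.i.d.\ copies $\Hh_1,\dots,\Hh_q$, the iteration
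\begin{equation}\label{e:ihs}
x_{t+1}=x_t-\frac1q\sum_{k=1}^q\Hh_k^{-1}g(x_t)
\end{equation}
satisfies, for all $x_0$ and all $t$,
\[
\|x_t-x^*\|^2\le\Big(\frac1{\alpha q}\Big)^t\kappa\,\|x_0-x^*\|^2 .
\]
\end{theorem}

\begin{remark}
We follow the conventions of \cite{DBPM}. The time and size bounds for a sketch hold with probability $1-\delta$. The copies are i.i.d.\ given a common preprocessing step, and the standard randomized estimation of leverage scores in that step (Fact~\ref{f:scores}) is assumed to succeed. Within the stated time it fails with probability at most $n^{-c}$, for any fixed $c$. This failure can therefore be included in $\delta$ at no cost when $\delta\ge n^{-O(1)}$. Including it for smaller $\delta$ turns $\nnz(A)\log n$ into $\nnz(A)\log(n/\delta)$. Every other failure is already charged to $\delta$.
\end{remark}

The idea of the proof is as follows. The law $Q$ of the sketch can be sampled by proposing independent Poisson row counts and then accepting or rejecting them. When $\alpha\ge d$, a proposal is accepted with probability at least $1/5$. It follows that \emph{no event is more than five times as likely under $Q$ as under the proposal}. The calculation that bounds the running time therefore also transfers every tail bound from independent sampling to $Q$.

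\begin{table}[t]
\centering\small
\begin{tabular}{p{0.15\textwidth}p{0.47\textwidth}p{0.28\textwidth}}
\toprule
Step & Proof in \cite{DBPM} & This paper\\
\midrule
Unbiasedness & determinant preserving random matrices \cite{DLM} & minors are affine in each count\\[1mm]
Sampling & splitting into a DPP and an i.i.d.\ part; DPP samplers \cite{D19,DCV,CDV} & identity \eqref{e:key}\\[1mm]
One sketch & matrix Chernoff for the i.i.d.\ part; homogenization \cite{BBL} and Strongly Rayleigh matrix Chernoff \cite{KS} for the DPP & identity \eqref{e:key} and Bernstein\\[1mm]
Averaging & moment bounds, symmetrization, matrix Rosenthal \cite{CGT} & Bernstein and Chebyshev\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{t:main}. Both start from approximate leverage scores. DPP stands for determinantal point process.}
\label{tab}
\end{table}

\subsection{Related Work}

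The closest work is \cite{DBPM}, which contains the only earlier proof of the theorem known to us. Table~\ref{tab} compares the two arguments. Later concentration inequalities for dependent sums \cite{KKS,FB} could replace \cite{KS} in that proof, but they are substantial theorems themselves. We quote only two standard tools, leverage score estimation and the matrix Bernstein inequality for independent summands.

Several of our ingredients are borrowed, although we prove them here. The law $Q$ is the regularized DPP of \cite{D19}. The determinant and adjugate identities behind Lemma~\ref{l:unbiased} appear in \cite{DM19}, and those behind Theorem~\ref{t:unbiased} in \cite{D19,DLM}. Determinantal rejection sampling is due to \cite{DWH}. Its Poisson form was developed in \cite{D19,DCV,CDV}. Lemma~\ref{l:key} adapts their acceptance calculation to general rates, and the thinning step comes from \cite{CDV}.

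The algorithm of \cite{DBPM} runs such a sampler, reduces its output to a DPP, and pads the result with fresh i.i.d.\ rows. We instead return the accepted proposal as the sketch and read its concentration off the acceptance probability. To our knowledge the acceptance bound has not been used in this way. For example, the tail bounds in \cite{DWH} come from a second moment computation and a coupling.

Other approaches make the bias small without eliminating it \cite{GIANT,DLDM,NLLM,LS}, so they do not give the rate $1/(\alpha q)$ for all $q$. Determinantal averaging \cite{DM19} scales to all $q$, at the slower rate $d/(\alpha q)$.

\section{Surrogate Sketches}\label{s:sketch}

We describe a row sampling sketch by the number of times it uses each row. Zero rows of $A$ are discarded, so $\ell_i>0$ and $n\le\nnz(A)$. The accuracy of a symmetric matrix $M$ is measured in the spectral norm by
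\[
\err(M)=\|H^{-1/2}MH^{-1/2}-I\|.
\]

\begin{definition}
Fix rates $\mu_i>0$ and a set $B\subseteq[n]$ of kept rows. For nonnegative integer counts $N=(N_i)_{i\notin B}$, let
\[
H_N=D+\sum_{i\notin B}\frac{N_i}{\mu_i}\,a_ia_i^\top,\qquad\text{where}\quad D=\lambda I+\sum_{i\in B}a_ia_i^\top .
\]
For any rates $\nu$, let $P_\nu$ be the law of independent counts $N_i\sim\Poisson(\nu_i)$. The \emph{surrogate Hessian sketch} is $\Hh=H_N$, with $N$ drawn from
\[
Q(N)=P_\mu(N)\,\frac{\det H_N}{\det H}.
\]
\end{definition}

When $B=\emptyset$ and $\mu_i=\gamma p_i$, this is exactly the Hessian sketch $\frac\lambda{\lambda'}A^\top S^\top SA+\lambda I$ of \cite{DBPM} for row sampling with probabilities $p$. The kept rows are needed only when $\lambda$ is very small (Remark~\ref{r:kappa}).

\begin{lemma}\label{l:unbiased}
$Q$ is a probability distribution, and $\E_Q[H_N^{-1}]=H^{-1}$.
\end{lemma}

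The next lemma is the change of measure on which the proof rests.

\begin{lemma}\label{l:key}
Suppose that $\mu_i\ge r\ell_i$ for all $i$, where $r\ge4d$. Let $C$ be symmetric with $\err(C)\le\frac1{2\sqrt d}$, and define
\[
s_i=\frac{a_i^\top C^{-1}a_i}{\mu_i},\qquad \nu_i=\mu_ie^{s_i},\qquad \phi(M)=\det(C^{-1}M)\,e^{\,d-\tr(C^{-1}M)}.
\]
Then $\mu_i\le\nu_i\le(1+4/r)\mu_i$ and $0<\phi(H_N)\le1$. Moreover, there is a number $c\ge1/5$ such that
\begin{equation}\label{e:key}
P_\nu(N)\,\phi(H_N)=c\,Q(N)\qquad\text{for all }N.
\end{equation}
\end{lemma}

The two lemmas are proved in Appendices~\ref{a:expect} and~\ref{a:alg}. We use \eqref{e:key} in two ways.
\begin{enumerate}
\item \emph{Sampling.} Draw $N\sim P_\nu$, accept it with probability $\phi(H_N)$, and repeat until acceptance. Each trial succeeds with probability $c$, and the output has law exactly $Q$.
\item \emph{Domination.} Since $\phi\le1$, every event $\mathcal E$ satisfies $Q(\mathcal E)\le5P_\nu(\mathcal E)$.
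\end{enumerate}

\section{Unbiased Estimates for the Newton Step}\label{s:newton}

The relative error of the $k$th worker's Newton step is described by the symmetric matrix
\[
Y_k=H^{1/2}\Hh_k^{-1}H^{1/2}-I .
\]
Since $g(x)=H(x-x^*)$, the iteration \eqref{e:ihs} reads
\begin{equation}\label{e:rec}
H^{1/2}(x_{t+1}-x^*)=-\bar Y\,H^{1/2}(x_t-x^*),\qquad\text{where}\quad\bar Y=\frac1q\sum_{k=1}^qY_k .
\end{equation}
Hence $\|x_t-x^*\|^2\le\|\bar Y\|^{2t}\kappa\,\|x_0-x^*\|^2$, and it suffices to show that $\|\bar Y\|\le1/\sqrt{\alpha q}$.

Let $K\ge1$ be such that $D\succeq H/K$. We will use three properties of $Y_k$:
\begin{equation}\label{e:Y}
\E[Y_k]=0,\qquad \|Y_k\|\le K,\qquad \|Y_k\|\le2\err(\Hh_k)\ \text{ whenever }\err(\Hh_k)\le\tfrac12 .
\end{equation}
The first is Lemma~\ref{l:unbiased}. The second holds because $\Hh_k\succeq D$ gives $-I\preceq Y_k\preceq(K-1)I$. The third follows from $|1/y-1|\le2|y-1|$ for $y\ge1/2$.

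\section{Convergence Analysis}\label{s:conv}

We first record the usual guarantee for leverage score sampling with independent counts. It applies both to $P_\mu$ and to the proposal in Lemma~\ref{l:key}.

\begin{lemma}\label{l:poisson}
Let $L\ge1$ and $r\ge\max\{L,4\}$. If $r\ell_i\le\mu_i\le\nu_i\le(1+4/r)\mu_i$ for all $i$, then
\[
P_\nu\big\{\err(H_N)>9\sqrt{L/r}\big\}\le2de^{-L}.
\]
\end{lemma}

By domination, the same bound holds under $Q$ up to a factor of five. Together with \eqref{e:Y}, this controls the average for every $q$.

\begin{lemma}\label{l:average}
Let $\alpha\ge d$, $L\ge1$ and $r=144^2\alpha L^3$. Suppose that $\mu_i\ge r\ell_i$ for all $i$ and that $D\succeq H/K$. Then for every $q\ge1$,
\[
\Pr\big\{\|\bar Y\|>1/\sqrt{\alpha q}\big\}\le42\,\alpha d^2K^2e^{-L}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{a:conc}. It remains to choose $\mu$, $C$ and $B$.

\begin{proof}[Proof of Theorem~\ref{t:main}]
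If $n\le\alpha d$, return $\Hh=H$, at cost $O(\alpha d^3)$. Otherwise set
\[
K=8n/\delta,\qquad L=\log(84\,\alpha d^2K^2/\delta)=O(\log(n/\delta)),\qquad r=144^2\alpha L^3 .
\]

\emph{Preprocessing.} By Fact~\ref{f:scores}, in time $O((\nnz(A)+d^4)\log n)$ we obtain $u_i\ge\ell_i$ with $\sum_iu_i=O(d)$. Let $\mu_i=ru_i$. Draw a pilot sample of independent counts $N_i^0\sim\Poisson(\mu_i)$ for $i\in[n]$, and put
\[
C=\lambda I+\sum_{i=1}^n\frac{N^0_i}{\mu_i}\,a_ia_i^\top,\qquad B=\{i:N_i^0>0\}.
\]
Apply Lemma~\ref{l:poisson} with $\nu=\mu$ and no kept rows. It gives $\err(C)\le\frac1{16L\sqrt\alpha}\le\frac1{2\sqrt d}$, except with probability $2de^{-L}\le\delta/4$. The sum of the weights $N_i^0/\mu_i$ has mean $n$. By Markov's inequality, all of them are at most $K/2$, except with probability $\delta/4$. On these two events,
\[
H/2\preceq C\preceq(K/2)\,D,
\]
so $D\succeq H/K$. We condition on such a pilot.

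\emph{Convergence.} Each worker independently runs the sampler of Section~\ref{s:sketch}, and so obtains a sketch with law $Q$. By Lemma~\ref{l:average}, $\|\bar Y\|\le1/\sqrt{\alpha q}$ except with probability $\delta/2$. The claimed rate follows from \eqref{e:rec}, with total failure probability at most $\delta$.

\emph{Running time.} Let $\gamma=\sum_{i=1}^n\mu_i=O(rd)$. The pilot consists of $\Poisson(\gamma)$ i.i.d.\ indices drawn with probabilities $\mu_i/\gamma$. To draw from $P_\nu$, take $\Poisson(2\gamma)$ such indices, discard those in $B$, and retain each remaining occurrence of $i$ with probability $e^{s_i}/2\le1$. Thus $s_i$ is computed only for the indices that are drawn. Once $C^{-1}$ and the partial sums of $\mu$ are stored, each index costs $O(d^2+\log n)$, including its contribution to $H_N$. Evaluating $\phi$ costs $O(d^3)$.

Since $c\ge1/5$, some $T=O(L)$ trials suffice except with probability $\delta/4$. The pilot and $T$ trials draw $\Poisson((2T+1)\gamma)$ indices in total, which is $O(Trd)$ except with probability $\delta/4$. The sketch therefore uses $O(\alpha dL^4)$ rows and takes time $O(\alpha dL^4(d^2+\log n))$. Adding the cost of the scores and using $d^4\le\alpha d^3$ gives the stated bound.
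\end{proof}

\begin{remark}\label{r:kappa}
The same proof covers the unmodified sketch of \cite{DBPM}. Take $B=\emptyset$ and $K=1+\|A\|_F^2/\lambda$, which lies between $\|H\|/\lambda$ and $d\|H\|/\lambda$. The running time then depends polylogarithmically on $\|H\|/\lambda$.

For that sketch, $\|H\|/\lambda$ cannot be replaced by $\kappa$. The almost sure bound $\|Y_k\|\le\kappa$ used in the proof of \cite[Lemma 18]{DBPM} can fail when $A$ has full column rank. Let $d=1$ and $A^\top A=1$, so that $\kappa=1$. The sample is empty with probability $e^{-\gamma}\lambda/(1+\lambda)$, and then $Y_k=1/\lambda$. Hence $\operatorname{Var}(Y_k)\ge e^{-\gamma}/(\lambda+\lambda^2)$. By the central limit theorem, $\lim_{q\to\infty}\Pr\{|\bar Y|\le1/\sqrt{\alpha q}\}$ tends to zero as $\lambda\to0$ with $\gamma$ bounded. Keeping the pilot rows avoids this.
\end{remark}

\section{Conclusion}

For $\alpha\ge d$, the law of a surrogate sketch is at most a constant times a product measure. This fact gives both a fast exact sampler and the concentration needed for Theorem~\ref{t:main}. Outside the range of that theorem, \cite[Lemma 8]{DBPM} also treats concentration for $1\le\alpha<d$, which our argument does not address.

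\appendix

\section{Expectation Formulas}\label{a:expect}

\begin{proof}[Proof of Lemma~\ref{l:unbiased}]
Each $N_i$ multiplies a rank one matrix, so every minor of $H_N$ is affine in each $N_i$. By independence, its mean under $P_\mu$ is its value at $N=\mu$, which is the corresponding minor of $H$. Thus $\E_{P_\mu}[\det H_N]=\det H$, and
\[
\E_Q[H_N^{-1}]=\frac{\E_{P_\mu}[\adj H_N]}{\det H}=\frac{\adj H}{\det H}=H^{-1}.\qedhere
\]
\end{proof}

The following proof is not needed for Theorem~\ref{t:main}.

\begin{proof}[Proof of Theorem~\ref{t:unbiased}]
Let $R_1,R_2,\dots$ be i.i.d.\ integrable $d\times d$ matrices of rank at most one, and let $M\sim\Poisson(\gamma)$ be independent of them. Let $\Delta_k$ be the $k$th derivative of $\det$ at a fixed matrix $F$, viewed as a symmetric $k$-linear form. The polynomial $\det(F+\sum_jz_jR_j)$ is affine in each $z_j$, so
\[
\det\Big(F+\sum_{j\le M}R_j\Big)=\sum_{J\subseteq[M]}\Delta_{|J|}(R_j:j\in J).
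\]
Independence, the identity $\E\binom Mk=\gamma^k/k!$ and Taylor's formula now give
\begin{equation}\label{e:det}
\E\det\Big(F+\sum_{j\le M}R_j\Big)=\sum_{k=0}^d\frac{\gamma^k}{k!}\,\Delta_k(\E R_1,\dots,\E R_1)=\det(F+\gamma\,\E R_1).
\end{equation}

Let $\xi_j^\top$ be the rows of $X$ before reweighting. Put $G=\lambda I+A^\top X^\top XA/\gamma$ and $y=G^{-1}A^\top X^\top Xb/\gamma$. For $v\in\mathbb R^d$, apply \eqref{e:det} with $F=\lambda I$ and $R_j=A^\top\xi_j\xi_j^\top(A+bv^\top)/\gamma$. By the matrix determinant lemma, the result is
\[
\E\big[(1+v^\top y)\det G\big]=(1+v^\top x^*)\det H .
\]
So the reweighting has density $\det G/\det H$, and $y$ has mean $x^*$ under the new law.

Next take $v=0$ and let $R_0$ be an independent copy of $R_1$. The Poisson identity $\E[Mf(M)]=\gamma\,\E[f(M+1)]$, followed by \eqref{e:det} with $F=\lambda I+R_0$, gives
\[
m\det H=\E[M\det G]=\gamma\,\E\det(H+R_0)=\gamma\big(1+\E\tr(H^{-1}R_0)\big)\det H=(\gamma+d_\lambda)\det H .
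\]
Hence $\lambda'=\lambda\gamma/m$, and with this regularizer $\hat x=y$.
\end{proof}

\section{Efficient Algorithms}\label{a:alg}

\begin{proof}[Proof of Lemma~\ref{l:key}]
Since $C\succeq H/2$, we have $\mu_is_i\le2\ell_i$ and $0\le s_i\le2/r\le1/2$. In this range $e^{s}\le1+s+s^2\le1+2s$, which gives the bounds on $\nu_i$. For positive definite $M$, the number $\phi(M)$ is the product of $xe^{1-x}\in(0,1]$ over the eigenvalues $x$ of $C^{-1}M$. So $0<\phi(H_N)\le1$.

In what follows, $i$ ranges over the complement of $B$. We have $\tr(C^{-1}(H_N-H))=\sum_is_i(N_i-\mu_i)$, and therefore
\[
\phi(H_N)=\phi(H)\,\frac{\det H_N}{\det H}\,\exp\Big(\sum_i(s_i\mu_i-s_iN_i)\Big).
\]
The formula for Poisson probabilities gives
\[
P_\nu(N)=P_\mu(N)\exp\Big(\sum_i\big(s_iN_i-\mu_i(e^{s_i}-1)\big)\Big).
\]
When these are multiplied, the terms $s_iN_i$ cancel. This proves \eqref{e:key} with
\[
c=\phi(H)\exp\Big(-\sum_i\mu_i(e^{s_i}-1-s_i)\Big).
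\]
The last sum is at most $\sum_i\mu_is_i^2\le\frac2r\sum_i2\ell_i\le4d/r\le1$. Finally, the eigenvalues $y_1,\dots,y_d$ of $H^{-1}C$ satisfy $|y_j-1|\le\frac1{2\sqrt d}$. Using $\log y\le y-1$,
\[
-\log\phi(H)=\sum_j\Big(\frac1{y_j}-1+\log y_j\Big)\le\sum_j\frac{(y_j-1)^2}{y_j}\le\frac12 .
\]
Hence $c\ge e^{-3/2}>1/5$.
\end{proof}

The rates $\mu_i$ come from the standard leverage score routine, which \cite{DBPM} also uses.

\begin{fact}[\cite{DMMW,CW,NN}]\label{f:scores}
For $\beta\in(0,1/2]$, in time $O((\nnz(A)+d^4)\log(n/\beta))$ one can compute $u_1,\dots,u_n$ such that, with probability at least $1-\beta$, we have $\ell_i\le u_i\le O(1)\,\ell_i$ for all $i$.
\end{fact}

We recall the construction to make the dependence on $\beta$ explicit. Apply a CountSketch with $O(d^2)$ rows to $A$ stacked on $\sqrt\lambda I$. With probability $0.9$, the Gram matrix $G$ of the result has $\err(G)\le1/2$ \cite{NN}. For one standard Gaussian vector $\zeta$, each number $(a_i^\top G^{-1/2}\zeta)^2$ is then within a factor $100$ of $\ell_i$, with overall probability at least $3/4$. Such a round costs $O(\nnz(A)+d^4)$. Let $u_i$ be $100$ times the median over $O(\log(n/\beta))$ independent rounds.

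\section{Matrix Concentration Guarantees}\label{a:conc}

\begin{fact}[Matrix Bernstein {\cite[Theorem 1.4]{Tropp}}]\label{f:bernstein}
Let $X_j$ be finitely many independent symmetric $d\times d$ random matrices with $\|X_j\|\le R$ and $\|\sum_j\E[X_j^2]\|\le v$. For any $L>0$, with probability at least $1-2de^{-L}$,
\[
\Big\|\sum_j(X_j-\E X_j)\Big\|\le2\sqrt{vL}+2RL .
\]
\end{fact}

This is the usual tail bound $2d\exp\big(-\frac{\tau^2/2}{v+2R\tau/3}\big)$ for the centered summands, whose norms are at most $2R$, evaluated at $\tau=2\sqrt{vL}+2RL$.

\begin{proof}[Proof of Lemma~\ref{l:poisson}]
For $i\notin B$ let $z_i=H^{-1/2}a_i$, so that $\|z_i\|^2=\ell_i$ and $\sum_iz_iz_i^\top\preceq I$. Then
\[
H^{-1/2}H_NH^{-1/2}-I=\sum_i\frac{N_i-\nu_i}{\mu_i}\,z_iz_i^\top+\sum_i\frac{\nu_i-\mu_i}{\mu_i}\,z_iz_i^\top .
\]
The second sum has norm at most $4/r$. For the first, replace each $N_i$ by a sum of $J$ independent Bernoulli$(\nu_i/J)$ variables $\xi_{ij}$, with $J$ large. The matrices $X_{ij}=\xi_{ij}z_iz_i^\top/\mu_i$ satisfy
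\[
\|X_{ij}\|\le\frac1r,\qquad \sum_{i,j}\E[X_{ij}^2]=\sum_i\frac{\nu_i\ell_i}{\mu_i^2}\,z_iz_i^\top\preceq\frac2r\,I .
\]
By Fact~\ref{f:bernstein}, except with probability $2de^{-L}$,
\[
\err(H_N)\le2\sqrt{2L/r}+2L/r+4/r\le9\sqrt{L/r}.
\]
As $J\to\infty$, the law of the counts converges to $P_\nu$ in total variation, so the bound holds under $P_\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:average}]
Let $\epsilon=9\sqrt{L/r}=1/(16L\sqrt\alpha)$. Since $r\ge4d$, Lemma~\ref{l:key} applies with $C=H$ and gives $Q\le5P_\nu$. By Lemma~\ref{l:poisson},
\[
\Pr\{\err(\Hh_k)>\epsilon\}\le10\,de^{-L}.
\]
Let $U_k=Y_k\mathbf 1\{\err(\Hh_k)\le\epsilon\}$ and $V_k=Y_k-U_k$. Because $\E Y_k=0$,
\[
q\bar Y=\sum_k(U_k-\E U_k)+\sum_k(V_k-\E V_k).
\]
It suffices to bound the norm of each sum by $\frac12\sqrt{q/\alpha}$.

By \eqref{e:Y}, $\|U_k\|\le2\epsilon$. Apply Fact~\ref{f:bernstein} with $R=2\epsilon$ and $v=4q\epsilon^2$. Except with probability $2de^{-L}$, the first sum has norm at most
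\[
4\epsilon\sqrt{qL}+4\epsilon L\le8\epsilon L\sqrt q=\tfrac12\sqrt{q/\alpha}.
\]
Again by \eqref{e:Y}, $\E\|V_k\|_F^2\le dK^2\cdot10\,de^{-L}$. The $V_k$ are i.i.d., so Chebyshev's inequality in the Frobenius norm gives
\[
\Pr\Big\{\Big\|\sum_k(V_k-\E V_k)\Big\|>\tfrac12\sqrt{q/\alpha}\Big\}\le\frac{q\,\E\|V_1\|_F^2}{q/(4\alpha)}\le40\,\alpha d^2K^2e^{-L}.
\]
The two failure probabilities sum to at most $42\,\alpha d^2K^2e^{-L}$.
\end{proof}

\end{document}
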